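\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathsf R}
\newcommand{\Sact}{\mathsf S}
\newcommand{\M}{\mathsf M}
\newcommand{\Hact}{\mathsf H}
\title{Refusing the Control Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A warning is tested when somebody disregards it. We study a long-lived adviser who can withhold projects from short-lived workers who would do so. She knows her ability, and with arbitrarily small probability she refuses on principle to release a project for a procedure she knows to be inadequate. That procedure is worth using only if she takes unobserved care, at an arbitrarily small positive cost. Suppose that career concerns exceed an explicit bound, outside assessments are absent or sufficiently rare, and certainty about her ability is never revised. We prove that a competent adviser is then never tested in any equilibrium. The result holds for every discount factor and every continuous, strictly increasing career return, and preserving workers' know-how does not overturn it. Without hidden care, the same conclusion holds if a failed project outweighs what the adviser can gain from being proved right. We find the exact threshold in the limit of weakly informative projects and no outside assessments.
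\end{abstract}

\medskip
\noindent\textit{Keywords:} reputation; career concerns; signaling; organizational learning; equipoise.

\section{Introduction}\label{sec:intro}

A consulting engineer has warned that the usual design will not hold. The team assigned to the job doubts her and means to use that design anyway. If she signs off on the assignment, everyone will find out whether she was right. One might expect a competent engineer to welcome this chance, and a refusal to be read as an admission. Yet only a failed project can prove her right, and the better her judgment, the more likely the failure. An engineer who privately thinks little of her warning has less reason to worry about the project.

\citet{LL2026} provide a model of this situation. An adviser releases projects to a sequence of workers. Each worker chooses between a standard procedure, which fails when the warning is correct, and an expensive procedure, which always succeeds. The standard procedure serves as the control group, and skill in using it passes from one worker to the next only while it is in use. They construct an equilibrium in which the adviser withholds one project so that this skill is lost. Their adviser does not know her ability, and she avoids evaluation because her career return is concave. Testing returns once outside assessments have lowered her reputation enough.

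This leaves open whether the control group is still at risk when the adviser knows how good her warnings are and has no aversion to reputational risk. The usual unraveling argument suggests that it is safe. The competent adviser should seek the test, and the incompetent one should have to follow her.

We show that the opposite can hold in every equilibrium. We let the adviser know her ability and add two features. The first is a scruple: with an arbitrarily small probability, she will not hand a project to a worker whose procedure she knows to be inadequate. The second is that the standard procedure needs her care. Care is unobserved and may be arbitrarily cheap, but without it the procedure is not worth using. Suppose that career concerns exceed an explicit bound and that outside assessments are absent or sufficiently rare. Then a competent adviser's warning is never tested. Workers use the standard procedure only when they are already certain that the adviser is incompetent, so its outcome never changes anyone's belief. There is no restriction on the discount factor or on the curvature of career returns, and strategies need not be stationary.

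The argument has two sides. A worker uses the standard procedure only if she expects the incompetent adviser to take care, and hence to want the project to succeed. Since success is more likely when the warning is unfounded, a test is then worth strictly more to the incompetent adviser than to the competent one. On the other side, the scruple means that competent advisers sometimes refuse. The incompetent adviser must sometimes refuse too, since otherwise refusal would prove competence. But if she is willing to refuse, the competent adviser strictly prefers to. The proof shows that no dependence of future play on the history can undo these comparisons.

Three further results describe the reach of this argument. First, equilibria exist. With the project parameters of \citet{LL2026} and a linear career return, one of them has their pattern of a single interruption followed by intensive implementation. Second, hidden care is unnecessary when a failed project outweighs what the adviser can gain from it. In the limit of weakly informative projects and no outside assessments, we find the exact threshold above which she can be tested. Third, without hidden care or outside assessments, and under further bounds on payoffs, the conclusion extends to an adviser who is convinced of her ability without being sure of it.

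The scruple matters because it gives refusal an occasional innocent explanation that is available only to the competent adviser. We also assume that certainty about ability, once reached, is never revised. How rare outside assessments must be depends on the other parameters, including the cost of care. The theorem determines whether the adviser is tested. It does not make the equilibrium unique.

\subsection{Related literature}

The project technology and the transmission of know-how are those of \citet{LL2026}. Their adviser's reluctance is a form of the career risk studied by \citet{HR1986}. In the related baseline model of \citet{LV2026}, affine or convex career returns produce no withholding. \citet{PS1996} obtain reputational distortions that do not depend on curvature, and the expert in \citet{CD2023} escapes judgment by advising inaction. Our adviser cannot change the content of her advice, and it is her competence that makes the test unattractive to her.

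The closest precedent for the form of the theorem is the bad-reputation result of \citet{EV2003}, extended by \citet{EFL2008}; see also \citet{DMP2022} and \citet{Min2025}. From this literature we take the idea that clients stay away from a long-lived player whose incentives have become perverse. Here the relationship can continue, and what disappears is the evidence from the control group. The step in which one type must imitate rare behavior comes from \citet{KW1982} and \citet{MR1982}. The idea that a party who can secretly reduce output must not gain from doing so is familiar from \citet{Innes1990}.

The conclusion reverses the unraveling of \citet{Grossman1981} and \citet{Milgrom1981}. High types also forgo favorable signals in \citet{FHT2002}, where they rely on other information about themselves. No such information is needed here. \citet{Babichenko2026} studies the limits of tests that compare decision makers without observing counterfactuals. In our model the missing observation can be produced, and the question is whether it will be. Finally, the scruple is an individual version of the requirement of equipoise in clinical research, discussed by \citet{Freedman1987}.

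Section~\ref{sec:model} sets out the model, and Section~\ref{sec:tests} examines the incentives surrounding a single test. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:restore} asks what could bring the control group back, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{The adviser and the workers}

At each date $t=0,1,\ldots$, a long-lived adviser meets a new worker. The adviser's ability $\theta\in\{B,G\}$ is fixed, and we call type $G$ \emph{competent}. Her \emph{reputation} is the public probability of $G$. It equals $p_t$ at the start of date $t$, with $p_0\in(0,1)$.

The adviser either releases a project with a warning, $\R$, or withholds it, $\Sact$. A withheld project yields nothing. After release, the worker chooses standard implementation, $\M$, or intensive implementation, $\Hact$. A success is worth one.

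Intensive implementation costs $c_H$ and always succeeds, leaving the surplus $U=1-c_H>0$. With probability $\varepsilon\in[0,1)$ it is followed by a public outside assessment, which is favorable with probability $a_\theta$, where $0<a_B<a_G<1$.

Standard implementation fails with probability $q_\theta$, where $0<q_B<q_G<1$. It costs $c_M$ if the worker has inherited the relevant know-how, $K_t=1$, and $c_M+b$ if $K_t=0$. The state $K_t$ is public, and $K_{t+1}=1$ exactly when $\M$ is used at date $t$.\footnote{In \citet{LL2026} the incoming worker pays a private learning cost, and on their equilibrium path she always chooses to learn. We make the transfer automatic.} Given ability and the actions taken, all draws are independent. Put
\[
d=q_G-q_B,\qquad D=c_H-c_M,\qquad g=D-q_B,
\]
and assume $0<b<g<d$. With know-how, $\M$ yields $U+g$ under $B$ and $U+g-d$ under $G$. It is thus the better procedure exactly when the adviser is incompetent. The reputations at which a worker without and with know-how is indifferent are
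\[
p_R=\frac{g-b}{d},\qquad p_T=\frac gd.
\]

\subsection{Self-knowledge, scruples, and care}

We add three features to this environment. First, the adviser knows $\theta$.

Second, at each date she is privately bound, with independent probability $\eta\in(0,1)$, by the following rule: do not release the project if the worker will use $\M$ and you know that its risk $q_\theta$ exceeds its saving $D$. Since $q_B<D<q_G$, the rule restricts only type $G$. Given the workers' strategies, call a history a \emph{testing history} if release would be answered by $\M$. Formally, type $G$ must withhold with probability at least $\eta$ at every testing history, and she optimizes subject to this constraint.

Third, once the worker has chosen $\M$, the adviser privately decides whether to take care, at cost $\chi$. With care, the failure probability is $q_\theta$. Without it, the failure probability is $q_\theta+\lambda$. We assume
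\[
0\le\lambda<1-q_G,\qquad 0\le\chi\le\min\{\lambda,g-b\},
\]
so an adviser concerned only with the current project is willing to take care. When $\lambda\ge g$, neglect removes the advantage of the standard procedure. When $\lambda=0$, there is no hidden action.

\subsection{Payoffs, order of moves, and equilibrium}

Each worker maximizes the expected surplus of her own project. The adviser maximizes
\[
\E\sum_{t=0}^\infty\delta^t\,[u_t+\beta r(p_{t+1})],\qquad 0<\delta<1,\quad\beta>0,
\]
where $u_t$ is project surplus less any cost of care. The career return $r$ is continuous and strictly increasing, with $r(0)=0$ and $r(1)=1$. Each date proceeds as follows.
\begin{enumerate}[label=\arabic*.,leftmargin=2em]
\item A public lottery with finitely many outcomes is drawn. Its probabilities are part of the equilibrium and may depend on the public history.
\item The adviser publicly chooses $\R$ or $\Sact$.
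\item After $\R$, the worker publicly chooses $\M$ or $\Hact$. She chooses $\Hact$ if indifferent.
\item After $\M$, the adviser privately chooses whether to take care.
\item The outcome and any assessment are made public.
\end{enumerate}

An \emph{equilibrium} is a perfect Bayesian equilibrium in which the adviser's behavior depends on her ability and on the entire public history. Workers share a belief, which follows Bayes' rule whenever possible and is not moved by lotteries or by their own actions. A reputation of zero or one is never revised. Other beliefs after unexpected actions of the adviser are unrestricted.

A \emph{test} is a release at a testing history. The adviser's other actions, namely withholding and a release answered by $\Hact$, are \emph{safe}. A history or action is \emph{on path} if it has positive probability in equilibrium.

\section{Tests and incentives}\label{sec:tests}

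\subsection{Continuation values}

Fix an equilibrium, and let $h$ be a history at which the adviser chooses between $\R$ and $\Sact$. Write $V_\theta(h)$ for type $\theta$'s optimal continuation payoff and $Q_\theta(h,a)$ for her payoff from action $a$ followed by optimal play. Both are defined even if the public rules out $\theta$. For a history $k$ at the end of a date, with reputation $p(k)$, let
\[
W_\theta(k)=\beta r(p(k))+\delta\,\E[V_\theta(h')\mid k],
\]
where $h'$ is the adviser's next decision history. The analysis concerns two quantities:
\[
\Delta(h)=V_G(h)-V_B(h),\qquad
\Gamma(h)=W_B(h,\text{failure})-W_B(h,\text{success})-1.
\]
The first is the premium on competence. The second, defined at testing histories, is what type $B$ gains if the tested project fails instead of succeeding.

Type $B$ earns an expected surplus of at most $U+g$ per date. By always releasing and taking care she earns at least $U$, because $b+\chi\le g$. Hence
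\begin{equation}\label{eq:range}
\frac{U}{1-\delta}\le V_B\le\frac{U+g+\beta}{1-\delta},
\end{equation}
and any two values of $W_B$ differ by at most $(\beta+\delta g)/(1-\delta)$. After a safe action the two types face the same prospects, except that under $\Hact$ competence moves probability $\varepsilon(a_G-a_B)$ from an unfavorable assessment to a favorable one. Therefore, for every safe action $a$,
\begin{equation}\label{eq:safe}
\bigl|Q_G(h,a)-Q_B(h,a)-\delta\,\E_G[\Delta(h')\mid h,a]\bigr|\le\xi,
\qquad
\xi=\frac{\varepsilon(a_G-a_B)(\beta+\delta g)}{1-\delta}.
\end{equation}

We also need a limit on the reputation that type $B$ can expect. For $p<1$ define
\[
\widehat r(p)=\sup\Bigl\{\E\,r(P):\ P\text{ is a random variable in }[0,1),\ \E\tfrac{P}{1-P}\le\tfrac{p}{1-p}\Bigr\}.
\]
This function is nondecreasing and at least $r$. It equals $r$ when $r$ is linear or concave, by Jensen's inequality. It is always below one, since by Markov's inequality the odds of $P$ are at most twice those of $p$ with probability at least one half.

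\begin{lemma}\label{lem:ceiling}
Suppose type $B$ reaches, with positive probability, a point of the game at which her reputation is $p$. From that point, her expected equilibrium career return at the end of the current date or any later date is at most $\beta\widehat r(p)$.
\end{lemma}
\begin{proof}
On path, each public observation multiplies the odds of $G$ by a likelihood ratio whose conditional mean under $B$ is at most one. The odds are therefore a finite supermartingale under $B$, and the definition of $\widehat r$ applies.
\end{proof}

\subsection{When does a worker run a test?}

Let $\bar p=p_Tq_G/D$. When $\lambda=0$, this is the reputation that a failure produces from $p_T$. Define
\[
\mu=
\begin{cases}
\chi/\lambda,&\text{if }\lambda\ge g,\\[4pt]
1-\dfrac{\beta\widehat r(\bar p)+\delta g}{1-\delta},&\text{if }\lambda=0.
\end{cases}
\]

\begin{lemma}\label{lem:worker}
At every on-path test, the reputation just after release is below $p_T$. If $\lambda\ge g$ or $\lambda=0$, then also $\Gamma(h)\le-\mu$.
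\end{lemma}
\begin{proof}
The worker chooses $\M$ only if its failure probability is below $D$. At reputation $p$ this probability is at least $q_B+dp$, so $p<p_T$. In particular, type $B$ reaches the test with positive probability.

Let $\lambda\ge g$. If type $B$ never took care, the failure probability would be at least $\min\{q_G,q_B+\lambda\}\ge D$. So care is optimal for her. Neglect would change her payoff by $\chi+\lambda\Gamma(h)$, and this must be nonpositive.

Let $\lambda=0$. The reputation after a failure is at most $\bar p$, so Lemma~\ref{lem:ceiling} gives
\[
W_B(h,\text{failure})\le\frac{\beta\widehat r(\bar p)+\delta(U+g)}{1-\delta}.
\]
By \eqref{eq:range}, $W_B(h,\text{success})\ge\delta U/(1-\delta)$. Subtracting gives the claim.
\end{proof}

With hidden care, the bound involves neither patience nor career concerns. A failure could be very valuable to the adviser, but at any history where this is so for type $B$, the worker declines to run the test.

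\subsection{Why a test is costly to the competent adviser}

Let $\cH$ be the set of decision histories that type $G$ reaches with positive probability.

\begin{lemma}\label{lem:upper}
At every testing history,
\begin{equation}\label{eq:test}
Q_G(h,\R)-Q_B(h,\R)\le d\,\Gamma(h)+\delta\,\E_G[\Delta(h')\mid h,\R].
\end{equation}
If $\Gamma\le0$ at every on-path test, then $\Delta\le\xi/(1-\delta)$ on $\cH$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the failure probability under type $G$'s equilibrium choice of care. Type $B$ can copy this choice. She then bears the same costs, and the project fails with probability $\varphi-d$. Writing $f$ and $s$ for the histories after failure and success, the left side of \eqref{eq:test} is at most
\[
-d+\varphi W_G(f)+(1-\varphi)W_G(s)-(\varphi-d)W_B(f)-(1-\varphi+d)W_B(s),
\]
which equals the right side.

Let $\overline\Delta$ be the supremum of $\Delta$ on $\cH$, which is finite. At $h\in\cH$, the value $V_G(h)$ is the average of $Q_G(h,a)$ under type $G$'s mixed action, while $V_B(h)$ is at least the same average of $Q_B(h,a)$. The successors that type $G$ reaches belong to $\cH$. Thus \eqref{eq:safe} and \eqref{eq:test} give $\overline\Delta\le\xi+\delta\overline\Delta$.
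\end{proof}

Competence shows itself in a test only through additional failures. If failure is not rewarded, tests cannot reward competence either.

\section{Reputation and the refusal of tests}\label{sec:main}

\subsection{An example}\label{sec:example}

Take the discount factor and the project and assessment parameters of \citet{LL2026}:
\[
\begin{gathered}
q_B=0.6,\quad q_G=0.75,\quad c_M=0.1,\quad c_H=0.76,\quad b=0.01,\\
\delta=0.7,\quad\varepsilon=0.01,\quad a_B=0.4,\quad a_G=0.6.
\end{gathered}
\]
Then $U=0.24$, $g=0.06$, $p_R=1/3$, $p_T=2/5$, and $\bar p=5/11$. Replace their concave career return by $r(p)=p$ with $\beta=0.4$, and set $\lambda=\chi=0$. Start with $K_0=1$ and $p_0=25/69$, the state at which their adviser interrupts.

If the adviser did not know her ability, she would always release. Her expected career return would not depend on her choices. Withholding would give an average discounted surplus of at most $\delta(U+g)=0.21$, while always releasing would give at least $0.24$.

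If she knows her ability but $\eta=0$, it is still an equilibrium for both types always to release, with withholding attributed to $B$. In average discounted terms, type $B$ obtains at least $0.24$ by conforming and at most $0.21$ by deviating. Type $G$ obtains at least $U+g-d-b=0.14$ by conforming and at most $\delta(U+g-d)=0.105$ by deviating.

For every $\eta>0$, however, the theorem below shows that type $G$ is never tested in any equilibrium. In one equilibrium both types withhold the first project, the know-how lapses, and both release the next project for intensive implementation. Even if unlucky assessments later push the competent adviser's reputation below $p_R$, she does not let a worker rebuild the standard procedure.

\subsection{The theorem and its requirements}

Two scalar conditions are needed.

\begin{condition}[A reputation for competence is worth a pause]\label{cond:career}
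\[
\beta\,[1-\widehat r(p_T)]>g+(1-\delta)U.
\]
\end{condition}

The right side consists of type $B$'s saving from standard implementation and the annuity value of one lost project. For any $\delta$ and $r$, the condition holds for all sufficiently large $\beta$.

\begin{condition}[Failure is unwelcome and assessments are rare]\label{cond:failure}
Either $\lambda\ge g$ or $\lambda=0$, and
\[
d\mu>\frac{2\delta\xi}{1-\delta}.
\]
\end{condition}

When $\lambda\ge g$ and $\varepsilon=0$, this says only that $\chi>0$. Whenever $\mu>0$, it holds for all sufficiently small $\varepsilon$. In the example, Condition~\ref{cond:career} reads $0.24>0.132$, and the two sides of Condition~\ref{cond:failure} are about $0.038$ and $0.014$.

\begin{theorem}\label{thm:main}
Suppose Conditions~\ref{cond:career} and~\ref{cond:failure} hold. For every $\eta\in(0,1)$, every initial state, and every equilibrium, the competent adviser is tested with probability zero. On path, standard implementation is used only when the adviser's reputation is already zero.
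\end{theorem}

The remaining step of the proof is to show that type $B$ must keep some of type $G$'s company.

\begin{lemma}\label{lem:lower}
Under Condition~\ref{cond:career}, at every $h\in\cH$ with reputation below one, some safe action is played with positive probability by both types. Moreover, $\Delta\ge-\xi/(1-\delta)$ on $\cH$.
\end{lemma}
\begin{proof}
At reputation one, every release is answered by $\Hact$ and the reputation stays at one. Both types then have value $(U+\beta)/(1-\delta)$.

Now take $h\in\cH$ with reputation below one, so that both types reach it. Suppose they share no safe action. Type $G$ plays some safe action $a$ with positive probability: at a testing history she sometimes withholds, and elsewhere both actions are safe. Since type $B$ never plays $a$, it leads to reputation one, and
\[
Q_B(h,a)\ge\frac{\delta U+\beta}{1-\delta}.
\]
Type $B$ plays the other action, $a'$. If $a'$ is a test, the resulting reputation is below $p_T$ by Lemma~\ref{lem:worker}. If $a'$ is safe, type $G$ does not play it and the resulting reputation is zero. In both cases Lemma~\ref{lem:ceiling} gives
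\[
Q_B(h,a')\le\frac{U+g+\beta\widehat r(p_T)}{1-\delta}.
\]
By Condition~\ref{cond:career}, type $B$ strictly prefers $a$, a contradiction.

For a shared safe action $a$ we have $V_B(h)=Q_B(h,a)$. We also have $V_G(h)\ge Q_G(h,a)$, because the scruple never prevents a safe action. Let $\underline\Delta$ be the infimum of $\Delta$ on $\cH$. By \eqref{eq:safe}, $\Delta(h)\ge\delta\underline\Delta-\xi$. Since $\Delta=0$ at reputation one, $\underline\Delta\ge\min\{0,\delta\underline\Delta-\xi\}$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose type $G$ releases with positive probability at a testing history $h\in\cH$. Then $Q_G(h,\R)\ge Q_G(h,\Sact)$. The reputation at $h$ is below one, and the only safe action is $\Sact$. By Lemma~\ref{lem:lower}, type $B$ withholds with positive probability, so $Q_B(h,\Sact)\ge Q_B(h,\R)$. Using \eqref{eq:safe} and the lower bound on $\Delta$,
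\[
Q_G(h,\R)-Q_B(h,\R)\ \ge\ Q_G(h,\Sact)-Q_B(h,\Sact)\ =\ \delta\,\E[\Delta(h')\mid h,\Sact]\ \ge\ -\frac{\delta\xi}{1-\delta}.
\]
The middle step is an equality because withholding produces no assessment. On the other hand, Lemma~\ref{lem:worker} gives $\Gamma\le-\mu<0$ at every on-path test. Both parts of Lemma~\ref{lem:upper} therefore apply, and
\[
Q_G(h,\R)-Q_B(h,\R)\le-d\mu+\frac{\delta\xi}{1-\delta}.
\]
The two displays contradict Condition~\ref{cond:failure}. Thus only type $B$ enters on-path tests, and Bayes' rule assigns her reputation zero when she does.
\end{proof}

The size of $\eta$ plays no role in the proof. A rule that binds arbitrarily rarely ends up being followed at every history the competent adviser reaches. Under $G$, inherited know-how is lost after the first date and is never rebuilt.

\subsection{What happens instead}

\begin{proposition}\label{prop:exist}
Under Condition~\ref{cond:career}, from every initial state there is an equilibrium in which the competent adviser is never tested. Suppose in addition that $\varepsilon=0$, $K_0=1$, $p_0\in[p_R,p_T)$, and $\beta r(p_0)\ge g+(1-\delta)U$. Then there is an equilibrium in which both types withhold once and release every later project for intensive implementation.
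\end{proposition}

Appendix~\ref{app:exist} gives the construction. The public may still learn about ability, because type $B$ sometimes gives up waiting and reveals herself. The next result shows that such learning can be of no net value.

\begin{corollary}\label{cor:surplus}
Suppose Conditions~\ref{cond:career} and~\ref{cond:failure} hold and $\varepsilon=0$. In every equilibrium the two types have the same expected payoff. If also $r$ is linear or convex and $\beta r(p_0)\ge g$, expected discounted surplus is at most $U/(1-\delta)$, the surplus from implementing every project intensively.
\end{corollary}
\begin{proof}
Since $\xi=0$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $\Delta=0$ on $\cH$. At every history that type $B$ reaches, one of her equilibrium actions does not raise her reputation. Always choosing such an action is optimal, by the one-step deviation principle. By Theorem~\ref{thm:main}, no outcome moves her reputation along this path. Her expected payoff per date is thus at most $U+\beta r(p_0)$ while her reputation is positive, and at most $U+g$ once it is zero. The common payoff is therefore at most $[U+\beta r(p_0)]/(1-\delta)$. Averaged over ability, the expected career return at each date is at least $\beta r(p_0)$, by Jensen's inequality. Subtracting it leaves the bound on surplus.
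\end{proof}

\section{What could restore the control group?}\label{sec:restore}

\subsection{Preserving knowledge or paying the adviser}

In the example of \citet{LL2026}, keeping know-how alive during a pause removes the interruption. Here it does not restore testing, and neither do moderate rewards.

\begin{corollary}\label{cor:remedy}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Theorem~\ref{thm:main} holds for any rule that makes $K_t$ a function of the public history, including permanent preservation of know-how.
\item Let $\lambda\ge g$, $\chi>0$, and $\varepsilon=0$. Suppose a sponsor commits to nonnegative payments to the adviser that depend on the public history and are added to her payoff. Suppose their discounted sum from any date onward never exceeds $P$. The conclusion of Theorem~\ref{thm:main} holds whenever
\[
P<\frac{\beta[1-\widehat r(p_T)]-g}{1-\delta}-U.
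\]
\end{enumerate}
\end{corollary}
\begin{proof}
The proof of the theorem never uses the transition rule for $K_t$, which gives (i). For (ii), include each date's payment in $W_\theta$. The argument for $\lambda\ge g$ in Lemma~\ref{lem:worker} is unchanged, as are Lemma~\ref{lem:upper} and \eqref{eq:safe} with $\xi=0$. In Lemma~\ref{lem:lower}, the two types still have equal values at reputation one. The lower bound on $Q_B(h,a)$ is unchanged, and the upper bound on $Q_B(h,a')$ rises by $P$. The stated inequality preserves the contradiction.
\end{proof}

Under Condition~\ref{cond:career}, the bound in (ii) grows without limit as the adviser becomes patient, although a failed project costs only one. It concerns the largest sum that the sponsor must promise at some history, which may exceed the expected outlay.

\subsection{Can the adviser bet on her warning?}

Without hidden care, a worker is willing to test an adviser who hopes for failure. The adviser can then place a bet: if the standard procedure succeeds, she will go without work for some time. Such a bet is limited in two ways. She can forfeit no more than the surplus $U$ per date. She can also escape it by accepting a reputation of zero, which costs her about $\beta r(p_T)$ per date at most. This suggests comparing the value of one project with
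\[
\Lambda=\frac{\delta}{1-\delta}\min\{U,\beta r(p_T)\}.
\]
The comparison is exact when each project reveals little.

\begin{theorem}\label{thm:threshold}
Let $\lambda=\chi=\varepsilon=0$. Fix $\delta,\beta,r,U,q_B$ and $0<p_R<p_T<1$ such that $\beta[1-\widehat r(p_T)]>(1-\delta)U$. Let $d$ vary, with $g=dp_T$ and $b=d(p_T-p_R)$. For all sufficiently small $d$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $\Lambda<1$, the competent adviser is never tested, for any $\eta\in(0,1)$, initial state, and equilibrium.
\item If $\Lambda>1$ and $K_0=1$, then for every $\eta\in(0,1)$ there are a prior and an equilibrium in which she is tested at date zero with probability $1-\eta$. For small $\eta$, this prior lies in $[p_R,p_T)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. Part (ii) shows that Condition~\ref{cond:failure} cannot simply be dropped from Theorem~\ref{thm:main}. In the equilibrium constructed there, both types strictly prefer the tested project to fail. Hidden care rules out this arrangement.

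\subsection{An adviser who is convinced but not certain}\label{sec:partial}

Keep $\lambda=\chi=\varepsilon=0$, and suppose the adviser initially observes only one of finitely many private signals. Her type is now her signal, and type $i$ assigns probability $\pi_i$ to being competent, with $\pi_1<\cdots<\pi_n$. She updates this belief from public outcomes. The scruple applies when her current belief exceeds $p_T$, that is, when she thinks the risk of $\M$ exceeds its saving. Her reputation is the public expectation of her current belief. In place of the restriction on reputations zero and one, assume that a type once ruled out stays ruled out.

Call type $i$ \emph{convinced} if $\pi_i>p_T$, and let $\pi^*$ be the lowest initial belief of a convinced type.

\begin{theorem}\label{thm:partial}
In this model, suppose
\[
\beta+\delta(U+g)<1-\delta,\qquad
\beta\,[r(\pi^*)-r(\bar p)]>g+(1-\delta)U.
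\]
Then, for every $\eta\in(0,1)$, no convinced type is tested in any equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:partial}. The first inequality makes every type prefer success. The second requires the convinced types to lie well above the worker's threshold. Any warning that is tested then comes from an adviser who, at the outset, did not herself think the precaution worth its cost to an experienced worker.

\section{Discussion and conclusion}\label{sec:conclusion}

A control group needs the agreement of two parties. The worker agrees only if she expects the adviser to help the project succeed. The competent adviser, once refusal can pass for conviction, agrees only if failure is rewarded. Under the conditions of Theorem~\ref{thm:main}, no equilibrium meets both demands. The loss of the control group identified by \citet{LL2026} therefore requires neither risk aversion nor an adviser who is ignorant of her ability, and for a competent adviser it can be permanent.

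Three restrictions should be kept in mind. First, only the competent adviser has an involuntary reason to withhold. If projects were also sometimes unavailable to the incompetent one, a refusal could never prove competence, and Lemma~\ref{lem:lower} would need a different argument. Second, the public cannot tell a failure caused by the predicted hazard from one caused by neglect. Third, outside assessments must be rare enough to satisfy Condition~\ref{cond:failure}. The theorem also leaves open the intermediate case $0<\lambda<g$, and we have not combined hidden care with imperfect self-knowledge.

Within these limits, keeping the standard procedure in working order is not enough to get a warning tested. The equilibrium with testing in Theorem~\ref{thm:threshold} relies on two other features: the adviser has no hidden influence over the control project, and she has more at stake in being proved right than in seeing that project succeed.

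\clearpage
\appendix

\section{Construction of an equilibrium}\label{app:exist}

This appendix proves Proposition~\ref{prop:exist}. Values are expressed as averages, that is, multiplied by $1-\delta$.

\subsection{An auxiliary problem}

At reputation one, both types release and workers choose $\Hact$. At reputation zero, type $B$ releases and takes care, workers choose $\M$, and type $G$ plays a best response. At either reputation, continuation play ignores outcomes, so care is optimal after $\M$. Type $B$'s value at reputation zero and knowledge state $K$ is
\[
C_K=U+g-\chi-(1-\delta)b(1-K)\ge U.
\]
Type $G$'s value there is below $U$. At an interior reputation, any unexpected action of the adviser will lead to reputation zero. It thus gives either type at most $C_K$.

Let $\tau_0=p_R$ and $\tau_1=p_T$. For $p\in(0,1)$ consider
\begin{equation}\label{eq:aux}
v_K(p)=\max\Bigl\{C_K,\ \ (1-\delta)\beta r(p)+\delta v_0(p),\ \ \mathbf 1_{\{p\ge\tau_K\}}\,Tv_0(p)\Bigr\},
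\end{equation}
where
\[
Tv(p)=(1-\delta)U+\E_B[(1-\delta)\beta r(p')+\delta v(p')]
\]
and $p'$ is the reputation after the possible assessment. For $K=0$ the right side of \eqref{eq:aux} is a contraction that preserves bounded, nonnegative, nondecreasing functions. It therefore has a nondecreasing solution $v_0$, which determines $v_1$. The second entry implies $v_0\ge\beta r$. The third implies $\lim_{p\uparrow1}v_0(p)\ge U+\beta$.

\subsection{Waiting spells}

A \emph{spell} begins with a withheld project that leaves the reputation at $\widetilde p$. At each later date, the public lottery ends the spell with probability $\rho$, and play then proceeds from the state $(\widetilde p,0)$. Until then both types withhold. If that state is worth $v_0(\widetilde p)$ to type $B$, her value $y$ at each withholding date solves
\begin{equation}\label{eq:spell}
y=(1-\delta)\beta r(\widetilde p)+\delta[\rho v_0(\widetilde p)+(1-\rho)y].
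\end{equation}

\begin{lemma}\label{lem:spell}
Let $C_0\le y<\delta U+\beta$, and let $p\in[0,1)$ satisfy $\beta r(p)<y$. There are $\widetilde p\in(p,1)$ and $\rho\in[0,1]$ that solve \eqref{eq:spell}.
\end{lemma}
\begin{proof}
If $y<\beta$, take $\widetilde p=r^{-1}(y/\beta)$ and $\rho=0$. Otherwise take $\widetilde p$ close to one. The right side of \eqref{eq:spell} is then below $y$ at $\rho=0$ and above $y$ at $\rho=1$.
\end{proof}

Condition~\ref{cond:career} gives $C_1<\delta U+\beta$, so the lemma applies to $y=C_0$ and $y=C_1$.

\subsection{Strategies and incentives}

At an interior state $(p,K)$, play is as follows.
\begin{enumerate}[label=\arabic*.,leftmargin=2em]
\item If the third entry of \eqref{eq:aux} attains the maximum, both types release and the worker chooses $\Hact$.
\item Otherwise, if the second entry attains it, both types withhold.
\item Otherwise $\beta r(p)<C_K$. Take a spell of value $C_K$ with $\widetilde p>p$. Type $G$ withholds, and type $B$ withholds with the probability that makes the posterior $\widetilde p$. Withholding starts the spell, and release leads to reputation zero.
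\end{enumerate}

In the first case $p\ge\tau_K$, so $\Hact$ is optimal whatever care the worker expects. Type $G$ withholds at every testing history with positive reputation, so she respects the scruple. Type $B$'s value is $v_K(p)\ge C_K$ at state $(p,K)$, and at least $C_0$ during a spell. She therefore has no profitable deviation, and she is indifferent in the third case.

Consider type $G$'s value under these strategies minus type $B$'s. Where $G$ withholds, this difference is $\delta$ times its expectation at the next date. Where both release, it is $\delta$ times its expectation under $G$, plus $\varepsilon(a_G-a_B)$ times type $B$'s gain from a favorable rather than an unfavorable assessment. That gain is nonnegative, because $r$ and $v_0$ are nondecreasing. The difference is bounded, so it is nonnegative at every positive reputation, and it is zero when $\varepsilon=0$. Type $G$ thus has no profitable deviation either.

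\subsection{After a worker's deviation}\label{app:low}

It remains to specify play after a worker unexpectedly chooses $\M$ at an interior reputation. Let both types take care with the same probability $e$. The posterior $p'$ after each outcome is continuous in $e$ and bounded away from one.

At the next date, use the following \emph{low continuation} from $(p',1)$. If $\beta r(p')\ge C_1$, both types withhold forever. Otherwise they play as in the third case above, with a spell of value $C_1$ chosen as in Lemma~\ref{lem:spell} and common to all such $p'$. The incentive checks above apply, and type $B$'s value is $\max\{C_1,\beta r(p')\}$.

If $\beta>C_1$, the spell never ends and type $G$ has this value too. If $\beta\le C_1$, neither type's value depends on $p'$. In both cases the two types have the same gain from failure, $\Gamma(e)$, and it is continuous in $e$. Take $e=1$ if $\chi+\lambda\Gamma(1)\le0$. Otherwise take $e=0$ if $\chi+\lambda\Gamma(0)\ge0$, and in the remaining case take a root of $\chi+\lambda\Gamma(e)$. This choice of care is optimal for both types and completes the equilibrium.

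\subsection{The single interruption}

Under the additional assumptions of the proposition, $v_0(p_0)=U+\beta r(p_0)$, and the third entry of \eqref{eq:aux} attains it. For $K=1$ the third entry vanishes, and the second is $\delta U+\beta r(p_0)\ge C_1$. Both types therefore withhold once and then always release. This proves the proposition.

In the example of Section~\ref{sec:example}, $C_0=0.297$ and $C_1=0.3$. At $p=25/69$,
\[
v_0(p)\ge(1-\delta)[U+(1-\varepsilon)\beta p]+\delta[(1-\varepsilon)v_0(p)+\varepsilon C_0],
\]
which gives $v_0(p)>0.38$. This exceeds both $C_0$ and $\beta p$, so both types release at $(p,0)$. At $(p,1)$ the second entry exceeds $0.309$, so both withhold.

\section{The threshold without hidden care}\label{app:threshold}

This appendix proves Theorem~\ref{thm:threshold}. Condition~\ref{cond:career} holds for small $d$. Let $\iota$ be the largest change in reputation that one project outcome can cause. Then $\iota\to0$ as $d\to0$.

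\begin{proof}[Proof of part (i)]
Take an on-path history $h$ with reputation $p<1$. As in Corollary~\ref{cor:surplus}, type $B$ has an optimal strategy whose actions never raise her reputation. After $k$ dates her reputation is then at most $p+k\iota$. Alternatively, from a positive reputation she can always choose an equilibrium action of type $G$ that does not lower it. After $k$ dates it is then at least $p-k\iota$, and her expected surplus is nonnegative. Uniform continuity of $r$ and \eqref{eq:range} give
\[
\max\{U,\beta r(p)\}-o(1)\le(1-\delta)V_B(h)\le U+\beta r(p)+o(1),
\]
where the error terms vanish with $d$, uniformly over $\eta$, initial states, equilibria, and histories.

Consider an on-path test, with reputation $p<p_T$ after release. Applying these bounds after its two outcomes,
\[
\Gamma+1\le\frac{\delta}{1-\delta}\bigl[U+\beta r(p)-\max\{U,\beta r(p)\}\bigr]+o(1)\le\Lambda+o(1).
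\]
For small $d$, then, $\Gamma\le-(1-\Lambda)/2$ at every on-path test. Since $\xi=0$, the proof of Theorem~\ref{thm:main} applies with $(1-\Lambda)/2$ in place of $\mu$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Choose $p\in(p_R,p_T)$ so that the posterior $p^+$ after a failure is at least $p_T$. Let $p^-$ be the posterior after a success. All three beliefs tend to $p_T$ as $d\to0$. We construct an equilibrium in which release at date zero leads to reputation $p$, and hence to $\M$.

After a failure, play the equilibrium of Appendix~\ref{app:exist} from $(p^+,1)$. For small $d$ its average value is $U+\beta r(p^+)$. After a success, play the low continuation of Appendix~\ref{app:low}, whose average value is $\max\{U+g,\beta r(p^-)\}$. Because $\varepsilon=0$, these values are the same for both types. Their common gain from failure is
\[
\Gamma=\frac{\beta[r(p^+)-r(p^-)]+\delta\min\{U,\beta r(p^-)-g\}}{1-\delta}-1,
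\]
which tends to $\Lambda-1>0$. If the worker deviates to $\Hact$, play the equilibrium of Appendix~\ref{app:exist} from $(p,0)$.

Let $y$ be type $B$'s average payoff from release. Then $U+g\le y\le U+g+\beta r(p^+)$, and the upper bound is below $\delta U+\beta$ for small $d$. By Lemma~\ref{lem:spell}, there is a spell of value $y$ with some reputation $\widetilde p\in(0,1)$. It has this value for both types. Let withholding at date zero start this spell, and define the prior by
\[
\frac{1-p_0}{p_0}=(1-\eta)\frac{1-p}{p}+\eta\,\frac{1-\widetilde p}{\widetilde p}.
\]
Type $G$ releases with probability $1-\eta$. Type $B$ releases and withholds with probabilities proportional to the two terms on the right. The posteriors are then $p$ and $\widetilde p$, as required. Type $B$ is indifferent. Type $G$ gains $d\Gamma>0$ from release, so she releases whenever the scruple permits. Finally, $p_0\to p$ as $\eta\to0$.
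\end{proof}

\section{Imperfect self-knowledge}\label{app:partial}

This appendix proves Theorem~\ref{thm:partial}. Index values by the type $i$. A type is \emph{present} at a history if she reaches it with positive probability. As in Lemma~\ref{lem:worker}, the reputation just after release in a test is below $p_T$.

\medskip
\noindent\textit{Step 1: lower types are better off.}
Every $V_i$ lies between zero and $(U+g+\beta)/(1-\delta)$. By the first inequality of the theorem, every $W_i$ lies in $[0,1)$. Each type's gain from failure, $\Gamma_i$, is therefore negative at every testing history.

Let $i<j$. The current beliefs satisfy $\pi_i(h)<\pi_j(h)$ at every history, so the scruple constrains $i$ only where it constrains $j$, and $i$ can copy $j$'s mixed action. For a safe action, $Q_j-Q_i=\delta\,\E[V_j(h')-V_i(h')]$. For a test,
\[
Q_j-Q_i=d\,[\pi_j(h)-\pi_i(h)]\,\Gamma_i(h)+\delta\,\E_j[V_j(h')-V_i(h')].
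\]
Taking suprema as in Lemma~\ref{lem:upper} gives $V_j\le V_i$ everywhere. It follows that $Q_j(h,\R)<Q_i(h,\R)$ at every testing history.

\medskip
\noindent\textit{Step 2: a bound at low reputations.}
Consider the on-path pairs $(h,a)$ for which the reputation just after $a$ is at most $\bar p$. Let $Y$ be the supremum over these pairs of $Q_i(h,a)$, where $i$ is the highest present type who plays $a$. We show that
\begin{equation}\label{eq:Y}
Y\le\frac{U+g+\beta r(\bar p)}{1-\delta}.
\end{equation}
After such a pair, the reputation at the end of the date is still at most $\bar p$. At each next history $h'$, type $i$ is the highest present type. Choose an on-path action $a'$ at $h'$: a test if one is on path, and otherwise an action that does not raise the reputation. Then $(h',a')$ is again one of the pairs considered. Let $j\le i$ be the highest present type who plays $a'$. We have $V_j(h')\le Q_j(h',a')$, because either she chooses $a'$ freely or she plays it with probability one. By Step 1, $V_i(h')\le V_j(h')\le Y$. Hence $Y\le U+g+\beta r(\bar p)+\delta Y$, which is \eqref{eq:Y}.

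\medskip
\noindent\textit{Step 3: a shared safe action.}
Call a history \emph{mixed} if no test has yet occurred and both convinced and unconvinced types are present. Private beliefs there equal their initial values. We claim that at a mixed history some safe action is played by types of both kinds.

Suppose not. A convinced type plays some safe action $a$, and only convinced types remain after it. From then on the reputation is at least $\pi^*$ and every release is answered by $\Hact$. So $a$ gives every type at least $[\delta U+\beta r(\pi^*)]/(1-\delta)$, which exceeds $Y$ by \eqref{eq:Y} and the second inequality of the theorem. The unconvinced types play the other action. That action is either a test or is played by them alone, so it leaves a reputation of at most $p_T$. The highest type who plays it obtains at most $Y$, although she is free to choose $a$. This is a contradiction.

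\medskip
\noindent\textit{Step 4: conclusion.}
Let $v(h)$ be the best payoff attainable from $h$ with safe actions only. It is the same for every type, and $V_i\ge v$. At a mixed history let $Z(h)=V_i(h)-v(h)$, where $i$ is the highest unconvinced type present. Take a shared safe action $a$, and let $i'\le i$ be the highest unconvinced type present who plays it. The next history $h'$ is mixed, and $i'$ is the highest unconvinced type present there. By Step 1,
\[
Z(h)\le V_{i'}(h)-v(h)=Q_{i'}(h,a)-v(h)\le\delta\,\E[Z(h')].
\]
Since $Z$ is bounded and nonnegative, it is zero at every mixed history.

Suppose a convinced type $j$ is tested with positive probability, and take a history $h$ at which she enters her first test. The reputation after release is below $p_T$, so an unconvinced type is present and $h$ is mixed. For the highest unconvinced type $i$ present, Step 1 gives
\[
V_i(h)\ge Q_i(h,\R)>Q_j(h,\R)\ge Q_j(h,\Sact)\ge v(h).
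\]
This contradicts $Z(h)=0$ and proves the theorem. \qed

\end{document}
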